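# A Cube-Root Law for Imputation from Partially Observed Data in Neural Net Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measure consistency regularization (MCR) trains an imputation function on $n$ fully observed and $m$ partially observed records. Wang and Shahrampour bounded its estimation error in neural net distance by two Rademacher complexities, one of the critic and one of the critic composed with the predictor. We determine how far such a bound can be improved. For fixed ReLU critics and for Gaussian-kernel critics, the minimax estimation error relative to the best measurable imputation function is of exact order
$$n^{-1/2}+(n+m)^{-1/3}.$$
Partially observed data therefore improve the minimax exponent from $1/3$ to $1/2$, with no assumption on the distribution, and order $n^{3/2}$ such records are necessary and sufficient. For these critics, the composed complexity in the MCR bound cannot be improved by estimators that stay in the predictor class. Estimators that leave the class can cap it at $(n+m)^{-1/3}$ and no lower. For general critics, the gain in exponent disappears once the critic's own complexity decays no faster than $n^{-1/3}$.

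**Index Terms:** Imputation, Minimax Lower Bound, Neural Net Distance, Measure Consistency Regularization

## I. Introduction

Many datasets contain a few complete records $(x,z)$ and many records in which $z$ is absent. A common way to use the incomplete records is to require that, after imputation, they have the same distribution as the complete ones [2], [3].

Wang and Shahrampour [1] named this principle measure consistency regularization (**MCR**) and analyzed it in neural net distance (**NND**). Let $\mathcal G$ be the critic class, and let $\mathcal H$ consist of the critics composed with the predictors. Apart from confidence terms and optimization and compatibility residuals, their mixed-sample bounds have order
$$\mathfrak R_n(\mathcal G)+\mathfrak R_{n+m}(\mathcal H),\tag{1}$$
where $\mathfrak R$ denotes Rademacher complexity. Their bound for supervised training has $\mathfrak R_n(\mathcal H)$ as its second term.

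This comparison of upper bounds leaves two questions. First, is the second term necessary? It does not vanish for very rich predictor classes. Second, can partially observed data give a rate that no supervised method attains? We answer both questions.

- Theorem 1 shows that every estimator has worst-case estimation error of order at least $\mathfrak R_n(\mathcal G)+(n+m)^{-1/3}$. The cube root arises because a function must assign a single value to a repeated input.
- Theorem 2 and Corollary 3 give an estimator that matches this bound for critics whose complexity decays polynomially faster than $n^{-1/3}$. It competes with all measurable functions, under every distribution, with no logarithmic loss.
- Theorem 4 identifies the best bound of the form (1) for critics of complexity $n^{-1/2}$. It is (1) itself for estimators that stay in the predictor class. For general estimators, the second term becomes $\min\{\mathfrak R_{n+m}(\mathcal H),(n+m)^{-1/3}\}$.
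- Corollary 5 gives the rates for ReLU critics, Gaussian maximum mean discrepancy (MMD), and the 1-Wasserstein distance.

### Preliminaries and Notations

Let $\mathcal X=[0,1]^{d_x}$, $\mathcal Z=[0,1]^{d_z}$ and $N=n+m$, with $n\ge1$ and $m\ge0$. For a signed measure $\mu$ on $\mathcal X\times\mathcal Z$, write $\mu g=\int g\,d\mu$ and
$$\|\mu\|:=\sup_{g\in\mathcal G}|\mu g|.$$
For a signed measure $\rho$ on $\mathcal X$ and a Markov kernel $K$ from $\mathcal X$ to $\mathcal Z$, let $\rho\otimes K$ be the measure $\rho(dx)K_x(dz)$. A function $f$ is identified with the kernel $\delta_{f(x)}$. We write $\rho_x=\rho(\{x\})$.

With independent uniform signs $\sigma_i$, the worst-case Rademacher complexity of a class $\mathcal A$ is
$$\mathfrak R_j(\mathcal A):=\sup_{y_1,\dots,y_j}\mathbb E\sup_{h\in\mathcal A}\Big|\frac1j\sum_{i=1}^j\sigma_ih(y_i)\Big|.$$
We use two standard facts. The sequence $j\mathfrak R_j(\mathcal A)$ is nondecreasing. By symmetrization, the expected uniform deviation over $\mathcal A$ of an empirical measure of $j$ i.i.d. points is at most $2\mathfrak R_j(\mathcal A)$.

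Constants hidden in $\lesssim$ and $\asymp$ may depend on the critic class, the dimensions and fixed exponents. They never depend on $n$, $m$, the distribution or the predictor class.

## II. Minimax Imputation with Neural Net Distance

### A. Estimation Error

Let $\pi$ be any Borel probability measure on $\mathcal X\times\mathcal Z$, with $x$-marginal $p$. We observe $n$ i.i.d. draws from $\pi$, with empirical measure $\pi_l$, and $m$ further independent draws from $p$. As in [1], the risk of $f:\mathcal X\to\mathcal Z$ is
$$R(f):=\|\pi-p\otimes f\|.$$
The estimation error relative to a predictor class $\mathcal F$ is $R(f)-\inf_{f'\in\mathcal F}R(f')$. The composed class is
$$\mathcal H_{\mathcal F}:=\{x\mapsto g(x,f(x)):g\in\mathcal G,\ f\in\mathcal F\}.$$

### B. Minimax Estimation Error

An estimator may use internal randomness during training, but it returns a measurable function $\hat f$. Define
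$$\mathcal E_{n,m}(\mathcal F):=\inf_{\hat f}\sup_\pi\Big[\mathbb E R(\hat f)-\inf_{f\in\mathcal F}R(f)\Big].$$
Let $\mathcal E^{\rm prop}_{n,m}(\mathcal F)$ be the same quantity for *proper* estimators, which satisfy $\hat f\in\mathcal F$. MCR is proper for every choice of loss, penalty weight and stopping rule.

When $\mathcal F$ contains all measurable functions, we write $\mathcal E_{n,m}$. Clearly $\mathcal E_{n,m}(\mathcal F)\le\mathcal E_{n,m}$ for every $\mathcal F$.

## III. Literature Review

**I) MCR and Neural Net Distance:** NND was introduced in [4]. Minimax estimation of the distance and the estimation error of generative adversarial networks are studied in [5], [6]. Imputation adds the constraint that the learned measure must keep the unknown marginal $p$. The closest work is [1], which proves upper bounds only.

**II) Unlabeled Data and Learning Rates:** Göpfert et al. [7] study when unlabeled data change minimax rates in classification and construct distribution families for which they do. Our separation holds over the family of all distributions.

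**III) Indistinguishability and Derandomization:** For binary targets, small NND risk resembles no-access outcome indistinguishability, whose sample complexity is studied in [8]. Noarov and Roth [9] obtain deterministic predictors with $\widetilde O(\varepsilon^{-2})$ samples for finite test families. Their predictors output probabilities, so an input's mass can still be divided between outcomes. An imputation function cannot divide it.

Lu, Noarov and Roth [10] separate deterministic from randomized predictors for calibrated multiaccuracy. Their hard instances hide information in the conditional means. Ours hide it in the feature marginal, which is why partially observed records help.

We borrow several tools. The lower bound uses Paninski's paired perturbations [11] and an information inequality in the style of [12]. The upper bound uses subagging [13] and a version of Rådström's cancellation argument [14]. The lexicographic rounding cells, and the idea of limiting randomness on frequent inputs before rounding, are due to [9].

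## IV. Minimax Analysis of the Estimation Error

### A. Lower Bounds

**Assumption 1.** The class $\mathcal G$ is symmetric. Every $g\in\mathcal G$ is $L$-Lipschitz and satisfies $g(x,0)=0$ for all $x$.

Symmetry and Lipschitz continuity are assumed in [1]. The last condition is a normalization. Replacing $g$ by $g(x,z)-g(x,0)$ leaves $R$ unchanged and at most doubles $L$ and $\mathfrak R_j(\mathcal G)$. It gives $|g|\le B:=L\sqrt{d_z}$.

**Assumption 2.** There are finite linear combinations $\varphi,\psi$ of critics with $\varphi(0,\mathbf 1)=1$, $\psi(0,\mathbf 1)=0$ and
$$\operatorname{dist}\big(\varphi(0,z),\{0,1\}\big)\le\psi(0,z)\qquad\text{for all }z\in\mathcal Z.$$
Let $\kappa$ be the sum of the absolute values of all their coefficients.

This assumption says that the critics can detect a binary target being replaced by intermediate values. Two ReLU neurons suffice (Section VI).

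**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

1. *We have $\mathcal E_{n,m}\ge\mathfrak R_n(\mathcal G)/8$.*
2. *For every $N$ and every integer $k\ge12$, there is a class $\mathcal F_k$ of $2^k$ functions with*
$$\mathcal E_{n,m}(\mathcal F_k)\ge\frac1{32\kappa}\min\Big\{\sqrt{\frac kN},\frac1k\Big\},\qquad \mathcal E^{\rm prop}_{n,m}(\mathcal F_k)\ge\frac1{32\kappa}\min\Big\{\sqrt{\frac kN},1\Big\}.$$

*In particular, taking $k=\lceil12N^{1/3}\rceil$ gives $\mathcal E_{n,m}\gtrsim\mathfrak R_n(\mathcal G)+N^{-1/3}$.*

The second part uses $k$ pairs of nearby inputs with masses $(1\pm\eta)/(2k)$. The target is independent of the input and equals $\mathbf 1$ with probability $(1+\eta)/2$. Assigning $\mathbf 1$ to the heavier input of each pair reproduces this probability exactly.

When $\eta$ is small compared with $\sqrt{k/N}$, the heavier inputs cannot be identified. When $\eta\le1/(2k)$, assigning $\mathbf 1$ to one additional input overshoots. The two scales meet at $\eta\asymp N^{-1/3}$.

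These distributions have repeated inputs with conflicting targets, as categorical or quantized data often do. They belong to the non-ideal regime of [1], which does not assume interpolation. Their optimal risk can be made arbitrarily small, so the lower bound persists if the benchmark is multiplied by any fixed constant.

### B. Matching Upper Bounds

The upper bound is stated through a weighted Rademacher inequality, known in Banach space theory as type.

**Assumption 3.** For some $a\in(0,1/3]$ and $T>0$, with $q=1/(1-a)$, all finite sequences of points $y_i$ and real weights $w_i$ satisfy
$$\mathbb E\Big\|\sum_i\sigma_iw_i\delta_{y_i}\Big\|\le T\Big(\sum_i|w_i|^q\Big)^{1/q}.$$

Equal weights give $\mathfrak R_j(\mathcal G)\le Tj^{-a}$. Conversely, $\mathfrak R_j(\mathcal G)\lesssim j^{-s}$ implies the inequality for every $a<s$ (Lemma 8). We also need the class of envelopes
$$\mathcal M:=\Big\{x\mapsto\max_{z\in\mathcal Z}h(x,z):h\in\overline{\operatorname{conv}}\,\mathcal G\Big\},$$
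where the closure is in the supremum norm.

**Theorem 2.** *Under Assumptions 1 and 3,*
$$\mathcal E_{n,m}\le8\,\mathfrak R_n(\mathcal G)+120\,\mathfrak R_N(\mathcal M)+150\,TN^{-a}.$$

No predictor class appears on the right. Bounding the envelope term gives the minimax rate.

**Corollary 3.** *Suppose Assumptions 1 and 2 hold.*

1. *If $\mathfrak R_j(\mathcal G)\lesssim j^{-s}$ for some $s\in(1/3,1/2]$, then*
$$\boxed{\ \mathcal E_{n,m}\asymp\mathfrak R_n(\mathcal G)+(n+m)^{-1/3}.\ }$$
2. *If $\mathfrak R_j(\mathcal G)\asymp j^{-s}$ with $0<s\le1/3$, then $n^{-s}\lesssim\mathcal E_{n,m}\lesssim n^{-a}$ for every fixed $a\in(0,s)$, uniformly in $m$.*

Thus, for critics with complexity of order $j^{-s}$, partially observed data improve the minimax exponent exactly when $s>1/3$. In that case, order $n^{3s}$ such records are necessary and sufficient to attain $n^{-s}$.

We now return to the bound (1).

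**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\mathfrak R_j(\mathcal G)\lesssim j^{-1/2}$. There is a constant $C_0$ such that, uniformly over $C_0N^{-1/2}\le r\le1$,*
$$\sup_{\mathcal F}\mathcal E^{\rm prop}_{n,m}(\mathcal F)\asymp n^{-1/2}+r,\qquad \sup_{\mathcal F}\mathcal E_{n,m}(\mathcal F)\asymp n^{-1/2}+\min\{r,N^{-1/3}\}.$$
*The suprema range over countable classes with $\mathfrak R_N(\mathcal H_{\mathcal F})\le r$.*

No sharper analysis of MCR can therefore improve the order of (1) in terms of these two complexities. When $r\lesssim N^{-1/3}$, no other estimator can either. For larger $r$, improvement is possible, but only by leaving the predictor class.

## V. Handling Repeated Inputs

A function fitted to the empirical marginal $\hat p$ can exploit sampling errors in the input frequencies. Its fit may then fail under $p$. We repair it by relabeling only a small amount of mass, which produces a randomized rule, and then round that rule to a function. A penalty on relabeling frequent inputs keeps the rounding error small.

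**Algorithm 1: Fit, Repair and Round**

**Require:** $N\ge6$. Set
$$J=\lfloor N/6\rfloor,\qquad\epsilon=TJ^{-a},\qquad\gamma=q-1\le\tfrac12,\qquad\lambda=\epsilon J^\gamma.$$
Fix a finite ordered $(\epsilon/L)$-net $\mathcal Z_0$ of $\mathcal Z$ that contains $0$.

1. **Split.** Let $\pi_0$ be the empirical measure of $\lceil n/2\rceil$ complete records. From the inputs of the remaining records, form disjoint samples $S_1$ and $S_2$ of sizes $J$ and $2J-1$. Let $\hat p$ be the empirical measure of $S_1$.

2. **Fit.** Choose $u:\mathcal X\to\mathcal Z_0$, equal to $0$ outside $S_1$, to minimize $\|\pi_0-\hat p\otimes u\|$. Put $\mu=\hat p\otimes u$.

3. **Penalize.** Define
$$\ell(x,z)=\lambda\hat p_x^\gamma\,\mathbb I\{z\ne u(x)\},\qquad\|\nu\|_+=\|\nu\|+|\nu\ell|.$$

4. **Repair.** For a multiset $V=\{v_1,\dots,v_J\}$, listed lexicographically, let $\nu_V=J^{-1}\sum_i\delta_{(v_i,z_i)}$. Here $(z_i)$ is the first element of $\mathcal Z_0^J$ that minimizes $\|\mu-\nu_V\|_+$.

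   For each collection $A$ of $J-1$ records of $S_2$, let $K^A_x$ be the conditional law of $z$ given $x$ under $\nu_{A+x}$, where $A+x$ adds one copy of $x$. Let $\bar K$ be the average of $K^A$ over all $A$.

5. **Round.** Partition $\mathcal X$ into the distinct points of $S_1$ and the lexicographic gaps they leave, including the two end gaps. Draw an independent uniform $U_I\in(0,1)$ for each cell $I$. For $x\in I$, return the $U_I$-quantile of $\bar K_x$ as $\hat f(x)$.

**Remark 1.** The restriction $a\le1/3$ is equivalent to $\gamma\le1/2$. At that endpoint, the main estimate is
$$\sum_x\sqrt{p_x}\;\mathbb E|\hat p_x-p_x|\le J^{-1/2},$$
which holds however many atoms $p$ has. Rounding raises this quantity to the power $1/q=2/3$, giving $J^{-1/3}$.

## VI. Rates for Common Critics

We apply the results to three critic classes discussed in [1], normalized as in Assumption 1.

**Corollary 5.** *Let $d=d_x+d_z$. The following rates hold.*

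| Critic class | Order of $\mathcal E_{n,m}$ |
|---|---|
| Fixed ReLU architecture with bounded weights | $n^{-1/2}+(n+m)^{-1/3}$ |
| Unit ball of a Gaussian kernel space (MMD) | $n^{-1/2}+(n+m)^{-1/3}$ |
| 1-Lipschitz functions, $d=2$ | $\mathfrak R_n(\mathcal G)+(n+m)^{-1/3}$ |
| 1-Lipschitz functions, $d\ge3$ | $n^{-1/d}$ |

*In the first row, the class is symmetric and its span contains the single ReLU neurons. In the third row, $n^{-1/2}\lesssim\mathfrak R_n(\mathcal G)\lesssim n^{-1/2}\ln(2n)$.*

A fixed neural critic and the Wasserstein distance it approximates thus behave differently when $d\ge3$. Partially observed data change the exponent for the former and at most the constant for the latter.

## VII. Conclusion

For ReLU and Gaussian-kernel critics, we determined the limit of improvement of the MCR complexity bound. Its predictor-dependent term is sharp for proper estimators and can be capped at exactly $(n+m)^{-1/3}$ by general ones. This also proves that partially observed data can improve the minimax exponent.

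The results concern worst-case expected error, and the hard distributions depend on the sample size. Algorithm 1 uses exhaustive search. Attaining the same rate efficiently remains open.

## Appendix: Omitted Proofs

### Proof of Theorem 1

**Part 1.** Fix points $y_i=(v_i,z_i)$, $i\le2n$, with distinct $v_i$. For uniform $\tau\in\{\pm1\}^{2n}$, let $\pi_\tau$ draw $i$ uniformly and return $(v_i,z_i)$ if $\tau_i=1$ and $(v_i,0)$ otherwise. The optimal risk is zero, the marginal $p$ does not depend on $\tau$, and
$$\pi_\tau g=\frac1{4n}\sum_i(1+\tau_i)g(y_i).$$

Let $U$ be the set of indices absent from the complete records. Given the data and the estimator's seed, the signs indexed by $U$ are uniform. Since $2\|\nu\|\le\|\nu'+\nu\|+\|\nu'-\nu\|$ for all $\nu,\nu'$,
$$\mathbb ER(\hat f)\ge\frac1{4n}\mathbb E\Big\|\sum_{i\in U}\tau_i\delta_{y_i}\Big\|\ge\frac1{8n}\mathbb E\Big\|\sum_{i=1}^{2n}\tau_i\delta_{y_i}\Big\|.$$
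The second step is Jensen's inequality over $U$. It uses that $U$ is independent of $\tau$ and that $\mathbb P(i\in U)=(1-\frac1{2n})^n\ge\frac12$.

Tuples with distinct $v_i$ are dense, and the right side is continuous in the tuple. Hence $\mathcal E_{n,m}\ge\mathfrak R_{2n}(\mathcal G)/4\ge\mathfrak R_n(\mathcal G)/8$.

**Part 2.** Let $0<\eta\le\min\{\frac14\sqrt{k/N},\frac12\}$. Choose $2k$ distinct points $v_{i,\pm1}$ within distance $\delta$ of the origin. For $\tau\in\{\pm1\}^k$, define
$$p_\tau(v_{i,\pm1})=\frac{1\pm\eta\tau_i}{2k},\qquad\theta=\frac{1+\eta}2,\qquad\nu=\theta\delta_{\mathbf 1}+(1-\theta)\delta_0,\qquad\pi_\tau=p_\tau\times\nu.$$
Let $f_\tau$ equal $\mathbf 1$ at the points $v_{i,\tau_i}$ and $0$ elsewhere. Put $\mathcal F_k=\{f_\tau\}$.

Write $\nu_f$ for the law of $f(x)$ under $p_\tau$. Moving all inputs to the origin gives
$$\big|R(f)-\|\delta_0\times(\nu-\nu_f)\|\big|\le2L\delta.\tag{2}$$
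Since $\nu_{f_\tau}=\nu$, we have $R(f_\tau)\le2L\delta$.

*Reduction to a sum of signs.* Let $\chi(x)\in\{0,1\}$ be a point nearest to $\varphi(0,\hat f(x))$. Under $\nu$, the function $\varphi(0,\cdot)$ has mean $\theta$ and $\psi(0,\cdot)$ has mean zero. Assumption 2 and (2) therefore give
$$|\theta-p_\tau\chi|\le|(\nu-\nu_{\hat f})\varphi(0,\cdot)|+|(\nu-\nu_{\hat f})\psi(0,\cdot)|\le\kappa\big(R(\hat f)+2L\delta\big).$$
Let $j$ count the support points where $\chi=1$, and put
$$\Xi=\sum_{i=1}^k\tau_i\big(\chi(v_{i,1})-\chi(v_{i,-1})\big).$$
Then $p_\tau\chi=(j+\eta\Xi)/(2k)$.

If $\eta\le1/(2k)$, every integer $j$ satisfies $|\theta-j/(2k)|\ge\eta/2$. If $\hat f\in\mathcal F_k$, then $j=k$ and the same inequality holds for every $\eta$. In either case,
$$R(\hat f)\ge\frac{\eta}{2\kappa}\Big(1-\frac{|\Xi|}k\Big)-2L\delta.\tag{3}$$

*Information bound.* Let $P$ be the joint law of a uniform $\tau$, the data and the seed. Let $P'$ be the same law with $p_\tau$ replaced by the uniform law $\bar p$ on the $2k$ points. Since $\mathrm{KL}(p_\tau\|\bar p)\le\chi^2(p_\tau\|\bar p)=\eta^2$,
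$$\mathrm{KL}(P\|P')\le N\eta^2\le k/16.$$
Under $P'$, the signs are independent of $\hat f$, so $\mathbb E_{P'}e^{|\Xi|/2}\le2e^{k/8}$. The Donsker–Varadhan inequality gives
$$\tfrac12\mathbb E_P|\Xi|\le\frac k{16}+\ln2+\frac k8\le\frac k4,$$
where the last step uses $k\ge12$.

By (3), the average estimation error is at least $\eta/(4\kappa)-4L\delta$. This is at least $\eta/(8\kappa)$ when $\delta\le\eta/(32\kappa L)$.

Take $\eta=\frac14\min\{\sqrt{k/N},1/k\}$ for general estimators and $\eta=\frac14\min\{\sqrt{k/N},1\}$ for proper ones. One sufficiently small $\delta$ serves both choices. ∎

### Proof of Theorem 2

If $N<6$, the claim follows from $R\le2\sup_{g,y}|g(y)|\le2T$. Otherwise we use Algorithm 1. Its split is possible because $3J-1\le N-\lceil n/2\rceil$. Define
$$\Gamma:=\sup_{h\in\mathcal M}|(\hat p-p)h|,\qquad W:=\sum_xp_x^\gamma(p_x-\hat p_x)_+,\qquad Y:=\|\mu-p\otimes\bar K\|_+,$$
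where the sum runs over the atoms of $p$.

Symmetrization gives $\mathbb E\Gamma\le2\mathfrak R_J(\mathcal M)$. Since $2\gamma\le1$,
$$\mathbb E(p_x-\hat p_x)_+\le\min\{p_x,\sqrt{p_x/J}\}\le p_x^{1-2\gamma}(p_x/J)^\gamma.$$
Multiplying by $p_x^\gamma$ and summing gives
$$\mathbb EW\le J^{-\gamma}.\tag{4}$$

**Fitting.** Compare $u$ with any measurable $f$, rounded to $\mathcal Z_0$ on $S_1$. This gives
$$\|\pi-\mu\|\le2\|\pi-\pi_0\|+R(f)+\|(p-\hat p)\otimes f\|+\epsilon.$$
Since $\mathfrak R_J(\mathcal G)\le\epsilon$ and $\mathfrak R_{\lceil n/2\rceil}(\mathcal G)\le2\mathfrak R_n(\mathcal G)$,
$$\mathbb E\|\pi-\mu\|\le\inf_fR(f)+8\mathfrak R_n(\mathcal G)+3\epsilon.\tag{5}$$

**Repairing.** The first lemma shows that a small repair exists, and the second shows that it can be learned. All kernels in them take values in $\mathcal Z_0$.

**Lemma 6.** $\inf_K\|\mu-p\otimes K\|_+\le\Gamma+\epsilon+\lambda W$.

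*Proof.* Write $\hat p=\omega+\alpha$ and $p=\omega+\beta$, where $\omega=p\wedge\hat p$. For any kernel $Q$, there is a kernel $K$ with
$$p\otimes K=\omega\otimes u+\beta\otimes Q.$$
Then $\mu-p\otimes K=\alpha\otimes u-\beta\otimes Q$. The function $\ell$ vanishes on the graph of $u$, and $\beta_x>0$ implies $\hat p_x<p_x$. Therefore
$$|(\mu-p\otimes K)\ell|\le\lambda\sum_x\hat p_x^\gamma\beta_x\le\lambda W.$$

The set $\overline{\operatorname{conv}}\,\mathcal G$ is compact by Arzelà–Ascoli. The quantity $(\alpha\otimes u-\beta\otimes Q)h$ is affine in $Q$, and affine and continuous in $h$. Under these conditions, Fan's minimax theorem [15] and the symmetry of $\mathcal G$ give
$$\inf_Q\|\alpha\otimes u-\beta\otimes Q\|=\max_{h\in\overline{\operatorname{conv}}\,\mathcal G}\ \inf_Q\,(\alpha\otimes u-\beta\otimes Q)h.$$
Fix $h$ and put $h^*(x)=\max_{z\in\mathcal Z}h(x,z)$. Let $Q$ choose the first maximizer of $h(x,\cdot)$ in $\mathcal Z_0$. The inner expression is then at most
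$$\alpha h^*-\beta h^*+\epsilon=(\hat p-p)h^*+\epsilon\le\Gamma+\epsilon.\qquad∎$$

**Lemma 7.** *Conditionally on $\pi_0$ and $S_1$,*
$$\mathbb EY\le\inf_K\|\mu-p\otimes K\|_++8\epsilon.$$

*Proof.* The conditioning fixes $\mu$ and $\ell$. Since $|\ell|\le\lambda$, every Rademacher average of $J$ points in $\|\cdot\|_+$ is at most $\epsilon+\lambda/\sqrt J\le2\epsilon$. Hence an empirical measure of $J$ i.i.d. points has expected distance at most $4\epsilon$ from its law.

Let $A'$ be a fixed collection of $J$ records of $S_2$, and let $K$ be any kernel. Labels drawn independently from $K$ are feasible in the definition of $\nu_{A'}$. Thus
$$\mathbb E\|\mu-\nu_{A'}\|_+\le\|\mu-p\otimes K\|_++4\epsilon.\tag{6}$$

For $|A|=J-1$, let $\hat p^A$ be the empirical measure of the $J$ records of $S_2$ outside $A$. These records are independent of $K^A$. Drawing their labels from $K^A$ and applying Jensen's inequality gives
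$$\mathbb E\|(\hat p^A-p)\otimes K^A\|_+\le4\epsilon.\tag{7}$$

The pairs $(A,i)$ with $i\notin A$ correspond bijectively to the pairs $(A',i)$ with $i\in A'$, through $A'=A\cup\{i\}$. Also, $\nu_{A'}$ depends only on the multiset of inputs $v_i$, $i\in A'$. Therefore
$$\operatorname*{avg}_A\ \hat p^A\otimes K^A=\operatorname*{avg}_{A'}\frac1J\sum_{i\in A'}\delta_{v_i}\times\nu_{A'}(\cdot\mid v_i)=\operatorname*{avg}_{A'}\nu_{A'}.$$
It follows that
$$\mu-p\otimes\bar K=\operatorname*{avg}_{A'}(\mu-\nu_{A'})+\operatorname*{avg}_A(\hat p^A-p)\otimes K^A.$$
The triangle inequality, (6) and (7) complete the proof. ∎

Lemmas 6 and 7, together with (4), give
$$\mathbb EY\le2\mathfrak R_J(\mathcal M)+10\epsilon.\tag{8}$$

**Rounding.** For each cell $I$, put $V_I=p|_I\otimes\hat f-p|_I\otimes u$. Given the data, these measures are independent, and their centered sum is $p\otimes\hat f-p\otimes\bar K$.

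Set $w_I=p(I)$ for a gap and $w_{\{x\}}=p_x\mathbb I\{\hat f(x)\ne u(x)\}$ for a singleton. For each cell of positive mass,
$$V_I=w_I\,\mathbb E_{v\sim p(\cdot\mid I)}\big[\delta_{(v,\hat f(v))}-\delta_{(v,u(v))}\big].$$
We symmetrize, move the expectations over $v$ outside the norm by Jensen's inequality, and apply Assumption 3 to each of the two sums of point masses. This gives
$$\mathbb E\|p\otimes\hat f-p\otimes\bar K\|\le2\,\mathbb E\Big\|\sum_I\sigma_IV_I\Big\|\le4T\Big(\mathbb E\sum_Iw_I^q\Big)^{1/q}.\tag{9}$$

For the gaps we use the exchangeability argument of [9]. Add two fresh draws from $p$ to $S_1$ and sort all $J+2$ points, breaking ties at random. If the fresh draws lie in the same gap, they are adjacent. Adjacency has probability $2/(J+2)$, so $\mathbb E\sum_{\rm gaps}p(I)^2\le2/J$. By Hölder's and Jensen's inequalities,
$$\mathbb E\sum_{\rm gaps}p(I)^q\le\mathbb E\Big(\sum_{\rm gaps}p(I)^2\Big)^\gamma\le2J^{-\gamma}.$$

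For the singletons we use
$$p_x^q\le p_x\hat p_x^\gamma+p_x^\gamma(p_x-\hat p_x)_+.$$
This is immediate when $\hat p_x\ge p_x$. Otherwise it follows from $p_x\hat p_x^\gamma\ge p_x^\gamma\hat p_x$. Since $\mu\ell=0$, we have $(p\otimes\bar K)\ell\le Y$. Hence
$$\mathbb E\sum_{\rm singletons}w_I^q\le\frac{\mathbb EY}\lambda+\mathbb EW\le J^{-\gamma}\Big(\frac{\mathbb EY}\epsilon+1\Big).$$
Since $\gamma/q=a$, the right side of (9) is at most
$$4\epsilon\Big(\frac{\mathbb EY}\epsilon+3\Big)^{1/q}\le4\,\mathbb EY+12\epsilon.\tag{10}$$

**Combining the bounds.** We have
$$R(\hat f)\le\|\pi-\mu\|+Y+\|p\otimes\bar K-p\otimes\hat f\|.$$
Equations (5), (8), (9) and (10) yield
$$\mathbb ER(\hat f)-\inf_fR(f)\le8\mathfrak R_n(\mathcal G)+10\mathfrak R_J(\mathcal M)+65\epsilon.$$
Finally, $J\ge N/12$ gives $\mathfrak R_J(\mathcal M)\le12\mathfrak R_N(\mathcal M)$ and $65\epsilon\le150TN^{-a}$. ∎

### Proof of Corollary 3

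**Lemma 8.** *Suppose Assumption 1 holds and $\mathfrak R_j(\mathcal G)\lesssim j^{-s}$, where $0<s\le1/2$. Then the inequality in Assumption 3 holds for every $a\in(0,s)$, and*
$$\mathfrak R_N(\mathcal M)\lesssim N^{-s}\ln^2(2N).$$

*Proof.* Normalize $\sum_i|w_i|^q=1$ and sort the weights by decreasing absolute value, so that $|w_i|\le i^{-(1-a)}$. By the contraction principle, the block $2^b\le i<2^{b+1}$ contributes at most a constant times $2^{-b(1-a)}2^{b(1-s)}$. These terms are summable when $a<s$.

For the second claim, rescale so that $B\le1$. The class $\overline{\operatorname{conv}}\,\mathcal G$ has the same Rademacher complexity as $\mathcal G$. Shattering $j$ points with margin $t$ forces $\mathfrak R_j\ge t$. Its fat-shattering dimension at scale $t$ is therefore $O(t^{-1/s})$.

We use the following consequence of [16, Theorem 12.8]. Suppose a $[-1,1]$-valued class has fat-shattering dimension at most $v\ge1$ at scale $t/4$, where $t\le1$. Then on any $M$ points it has a supremum-norm $t$-cover of log-cardinality $O(v\ln^2(2M/t))$.

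Put $t_0=N^{-s}$ and replace $\mathcal Z$ by a $(t_0/L)$-net of size $O(N^{d_z})$. This changes each envelope by at most $t_0$. Apply the covering bound to the product of this net with any $N$ inputs. Taking maxima over $z$ does not increase supremum distances. The discretized envelopes therefore have log-covering numbers $O(t^{-1/s}\ln^2(2N))$ for $t_0\le t\le1$. Dudley's entropy bound gives
$$\mathfrak R_N(\mathcal M)\lesssim t_0+\frac{\ln(2N)}{\sqrt N}\int_{t_0}^1t^{-1/(2s)}\,dt\lesssim N^{-s}\ln^2(2N).\qquad∎$$

If $s>1/3$, apply Theorem 2 with $a=1/3$ and note that $N^{-s}\ln^2(2N)\lesssim N^{-1/3}$. If $s\le1/3$, apply it with any $a<s$ and use $N\ge n$. Theorem 1 supplies both lower bounds. ∎

### Proof of Theorem 4

**Upper bounds.** Let $p_N$ be the empirical measure of all inputs. Choose $\hat f\in\mathcal F$ to minimize, within $r$, the mixture objective $\|\pi_l-p_N\otimes f\|$ considered in [1]. Uniformly in $f$, this objective differs from $R(f)$ by at most
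$$\|\pi_l-\pi\|+\sup_{h\in\mathcal H_{\mathcal F}}|(p_N-p)h|.$$
Thus $\mathcal E^{\rm prop}_{n,m}(\mathcal F)\le4\mathfrak R_n(\mathcal G)+5r$. For general estimators, take the smaller of this bound and that of Corollary 3.

**The terms involving $r$.** For fixed $f$ and fixed inputs, the variable $\sup_g|N^{-1}\sum_i\sigma_ig(x_i,f(x_i))|$ has mean at most $\mathfrak R_N(\mathcal G)$. By bounded differences, it is sub-Gaussian with variance proxy $B^2/N$. Taking a maximum over $2^k$ functions gives
$$\mathfrak R_N(\mathcal H_{\mathcal F})\le\mathfrak R_N(\mathcal G)+2B\sqrt{k/N}\le C_1\sqrt{k/N}\qquad\text{if }|\mathcal F|\le2^k,\tag{11}$$
for a constant $C_1\ge1$ and all $k\ge1$.

Set $C_0=4C_1$ and $k_0=\lfloor r^2N/C_1^2\rfloor\ge16$. By (11), $\mathcal F_k$ is admissible for $12\le k\le k_0$. Theorem 1 with $k=k_0$ gives the proper lower bound of order $r$. With $k=\min\{k_0,\lceil12N^{1/3}\rceil\}$, it gives the general lower bound of order $\min\{r,N^{-1/3}\}$.

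**The term $n^{-1/2}$.** Put $t=1/(8\sqrt n)$. Give masses $\frac12-t$, $2t$ and $\frac12-t$ to three inputs within distance $\delta$ of the origin. Under $\pi_\pm$, let $z$ be independent of $x$, equal to $\mathbf 1$ with probability $\frac12\pm t$ and to $0$ otherwise.

Let $f_-$ equal $\mathbf 1$ at the first input, let $f_+$ equal $\mathbf 1$ at the first two, and let both vanish elsewhere. The class $\{f_-,f_+\}$ is admissible by (11). As in (2), its optimal risk is at most $2L\delta$ under either law. Testing with $\varphi$ gives $\|\pi_+-\pi_-\|\ge2t/\kappa-2L\delta$.

The two data laws have Kullback–Leibler divergence
$$2nt\ln\frac{1+2t}{1-2t}\le11nt^2,$$
so their total variation distance is at most $1/2$. By Le Cam's two-point bound, every estimator has expected risk at least $\|\pi_+-\pi_-\|/4$ under one of them. For small $\delta$, the estimation error is at least $t/(4\kappa)$.

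The supremum over $\mathcal F$ dominates each of the two lower bounds, and hence half their sum. ∎

### Proof of Corollary 5

Every nonzero critic class has $\mathfrak R_j\gtrsim j^{-1/2}$, by repeating one point. Let $\bar z$ be the mean of the coordinates of $z$.

**ReLU critics.** A fixed architecture is a Lipschitz image, in supremum norm, of a bounded finite-dimensional parameter set. Dudley's bound gives $\mathfrak R_j\lesssim j^{-1/2}$. Assumption 2 holds with
$$\varphi=(\bar z)_+,\qquad\psi=(\bar z)_+-2(\bar z-\tfrac12)_+=\min\{\bar z,1-\bar z\}.$$
Corollary 3 now applies.

**Gaussian critics.** The unit ball is uniformly Lipschitz and has $\mathfrak R_j\le j^{-1/2}$ before normalization. For bandwidth $\varsigma$, the kernel space contains every polynomial multiple of $e(y)=\exp(-|y|^2/(2\varsigma^2))$ [17].

Take $\varphi=\bar z\,e(y)/e(0,\mathbf 1)$. This function is Lipschitz, and $\|z\|_1=d_z\bar z$ and $\|\mathbf 1-z\|_1=d_z(1-\bar z)$. Hence
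$$\operatorname{dist}(\varphi(0,z),\{0,1\})\lesssim\min\{\bar z,1-\bar z\}.$$
A large multiple of $\bar z(1-\bar z)e(y)$ therefore serves as $\psi$, and Corollary 3 applies.

**Lipschitz critics.** The ReLU choices of $\varphi,\psi$ verify Assumption 2. For $d=2$, bounded Lipschitz functions have supremum-norm entropy $O(t^{-2})$. Dudley's bound gives $\mathfrak R_j\lesssim j^{-1/2}\ln(2j)$, and Corollary 3 applies with $s=2/5$.

Now let $d\ge3$ and $q=d/(d-1)$. Uniformly bounded, uniformly Lipschitz functions on the cube have uniformly Lipschitz extensions supported in a fixed ball $\Omega$. Each extension satisfies
$$g(y_i)=\frac1{|\mathbb S^{d-1}|}\int_\Omega\nabla g(y)\cdot\frac{y_i-y}{|y_i-y|^d}\,dy.$$
Bounding the gradient and applying Jensen's inequality gives
$$\mathbb E\sup_g\Big|\sum_i\sigma_iw_ig(y_i)\Big|\lesssim\int_\Omega\Big(\sum_iw_i^2|y-y_i|^{2-2d}\Big)^{1/2}dy.$$

Discard zero weights, normalize $\sum_i|w_i|^q=1$, and put $\rho_i=|w_i|^{1/(d-1)}$. The terms with $|y-y_i|\le\rho_i$ contribute at most a constant times $\sum_i|w_i|\rho_i=1$. By Cauchy–Schwarz, the remaining terms contribute at most a constant times $(\sum_iw_i^2\rho_i^{2-d})^{1/2}=1$. This proves Assumption 3 with $a=1/d$.

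The envelopes are also uniformly bounded and Lipschitz, so the same inequality gives $\mathfrak R_N(\mathcal M)\lesssim N^{-1/d}$. Theorem 2 yields $\mathcal E_{n,m}\lesssim n^{-1/d}$.

For the lower bound, choose $n$ points $y_i$ with first target coordinate at least $1/2$ and pairwise distances at least $2\rho$, where $\rho\asymp n^{-1/d}$ and $\rho\le1/2$. Each function $\sum_i\sigma_i(\rho-|y-y_i|)_+$ is 1-Lipschitz and vanishes at $z=0$. Hence $\mathfrak R_n(\mathcal G)\ge\rho$, and Theorem 1 completes the proof. ∎
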